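# Convolutional Compressed Sensing at Linear Sparsity Using the Legendre Sequence

Claude

*Autonomous unpublished manuscript*

*Abstract*—Convolution with a deterministic sequence, followed by random subsampling, is known to give restricted isometries up to logarithmic factors in the signal length $N$. At a fixed sampling rate, these guarantees cover only a vanishing fraction of nonzero entries. We show that the Legendre sequence has no such limitation. For every sparsity $K\ge N\exp(-(\log N)^{1/4})$, a random set of $O(K\log^5(eN/K))$ filter outputs gives the restricted isometry property. Any fixed sampling rate therefore permits uniform, stable recovery of signals with a constant fraction of nonzero entries, as for Gaussian matrices. The corresponding statement is false for Frank-Zadoff-Chu and $m$-sequence filters. As a by-product, almost every splitting of an explicit bounded orthonormal basis into halves is a Kashin splitting.

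## I. Introduction

Compressed sensing (CS) recovers a $K$-sparse signal $x$ of length $N$ from $M<N$ linear measurements $\Phi x$. In convolutional CS the signal passes through a filter $a$ and the output is subsampled:
$$\Phi=M^{-1/2}R_\Omega A,\qquad A(t,j)=a_{t-j}. \tag{1}$$
Indices are taken modulo $N$, and $R_\Omega$ keeps the coordinates in $\Omega$. Li, Gan and Ling [1] proposed a deterministic filter together with a uniformly random set $\Omega$ of size $M$. They showed that a filter with flat spectrum and bounded coefficients recovers all $K$-sparse signals from $O(K\log^4N)$ samples. Their examples include the Frank-Zadoff-Chu (FZC) sequence and the $m$-sequence.

Such a filter is meant to replace a Gaussian matrix, which needs only $O(K\log(eN/K))$ rows. The difference is sharpest when a fixed fraction $p=M/N$ of the outputs is kept. A Gaussian matrix then handles $K$ proportional to $N$, whereas the existing uniform guarantees for (1) force $K/N\to0$.

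We prove that one classical deterministic filter, the Legendre sequence, reaches linear sparsity at every fixed rate. It handles $K$ of order $pN/\log^5(e/p)$, against $pN/\log(e/p)$ for Gaussian matrices. FZC and $m$-sequence filters cannot go beyond order $N/\log N$. The property responsible is that products of several shifts of the Legendre sequence have small mean.

Section II reviews uniform recovery. Section III states the results and compares them with earlier work. Section IV bounds the entropy of the filter outputs, Section V deduces the main theorem, and Section VI concludes. Three technical propositions are proved in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\mu(A)=\max|A(t,j)|$. Products, powers and inequalities of vectors are coordinatewise. The restriction of $v$ to a set $S$ is $v_S$, and $q'$ is the exponent conjugate to $q$. The letters $C,c$ and the symbol $O(\cdot)$ involve only absolute positive constants. Throughout, $N$ exceeds an absolute constant.

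## II. Review of Uniform Recovery

### A. Restricted Isometry

*Definition 1:* $\Phi$ has the restricted isometry property (RIP) with parameters $(K,\delta)$ if $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $K$-sparse $x$.

The RIP with parameters $(2K,0.4)$ makes $\ell_1$ minimization recover every $K$-sparse signal, stably under noise and approximate sparsity [2]. Greedy algorithms have similar guarantees [3]. Gaussian matrices have the RIP with high probability when $M\ge C\delta^{-2}K\log(eN/K)$; see [4].

### B. Subsampled Unitary and Circulant Matrices

If $A^*A=NI$, then $M^{-1/2}R_\Omega A$ has the RIP with high probability when [5]
$$M\ge C\delta^{-2}\mu(A)^2K\log^4N. \tag{2}$$
At fixed $\delta$, this was improved to $K\log^2K\log N$ in [6]. Burstein, Iosevich and Krause [7] recently obtained $K\log(2K)\log(2eN/K)$ when $\mu(A)=1$. In a wide range this matches the lower bound for Walsh matrices [8]. At a fixed sampling rate it allows $K$ of order $N/(\log N\log\log N)$.

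For random filters, $K\log^2K\log^2N$ samples give the RIP [9]. Uniform recovery at the Gaussian rate is proved in [10] for $K$ up to about $\sqrt{N/\log N}$.

## III. The Legendre Filter for Convolutional CS

### A. Problem Formulation

We supplement the coherence condition of [1] with a condition on correlations of higher order.

*Definition 2:* A real $N\times N$ matrix $A$ is *pseudorandom* if $A^TA=NI$, $\mu(A)\le2$, and
$$\Big|\frac1N\sum_j\prod_{i=1}^rA(t_i,j)\Big|\le N^{-1/3} \tag{3}$$
for every even $r\le\log N$ and all $t_1,\dots,t_r$ that cannot be split into pairs of equal indices.

Let $N$ be an odd prime and $\chi$ the Legendre symbol modulo $N$. The *Legendre filter* is $a_n=\chi(n)+N^{-1/2}$. Its *bipolar version* has $a_0=1$ and $a_n=\chi(n)$ otherwise.

*Lemma 1:* The circulant matrix of the Legendre filter is pseudorandom.

*Proof:* Its eigenvalues are $\sqrt N$ and quadratic Gauss sums, which have modulus $\sqrt N$. Hence $A^TA=NI$. For indices as in (3), the polynomial $\prod_i(t_i-j)$ is not a constant multiple of a square. Weil's bound [11, Ch. 11] gives $|\sum_j\prod_i\chi(t_i-j)|\le r\sqrt N$. The offset $N^{-1/2}$ changes each product by at most $2r/\sqrt N$. So the left side of (3) is at most $3r/\sqrt N$. ∎

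### B. Main Results

*Theorem 1:* Let $A$ be pseudorandom, $0<\delta<1$, and $K\ge N\exp(-(\log N)^{1/4})$. Suppose that
$$C\delta^{-4}K\log^5(eN/K)\le M\le N. \tag{4}$$
If $\Omega$ is a uniformly random set of size $M$, then $M^{-1/2}R_\Omega A$ has the RIP with parameters $(K,\delta)$ with probability at least $1-1/N$.

The theorem applies to the Legendre filter. It also holds for the bipolar version, which changes $\Phi x$ by at most $(M^{-1/2}+\sqrt{K/N})\|x\|$ for $K$-sparse $x$. By (4), this is a small multiple of $\delta\|x\|$.

For $K$ below the stated range, $\log N\le\log^4(N/K)$, so (2) requires only $O(\delta^{-2}K\log^{16}(N/K))$ samples. Thus, at fixed $\delta$ and for every $K$, the oversampling factor $M/K$ is bounded by a function of $N/K$ alone.

Good autocorrelation does not suffice for Theorem 1. The next result transfers the classical obstructions for Fourier and Walsh systems to two filters of [1].

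*Theorem 2:* Let $M\le N/2$ in (1).

1. If $a$ is an FZC sequence and $K\ge CN^2/(M\log N)$, the RIP with parameters $(K,1/2)$ fails with probability $1-o(1)$.
2. If $a$ is an $m$-sequence and $K\ge CN/\log N$, it fails for every $\Omega$.

*Proof:* 1) Here $A(t,j)=d_td'_je^{2\pi i\nu tj/N}$, with $|d_t|=|d'_j|=1$ and $\nu$ coprime to $N$. With probability $1-o(1)$, the set $\nu\Omega$ misses an interval of length $\lfloor\frac13\log_2N\rfloor$. To see this, embed it in a Bernoulli set of density $3/4$ and examine disjoint intervals.

Let $t_0$ be the centre of that interval. Put $x_j=K^{-1/2}\overline{d'_j}e^{-2\pi it_0j/N}$ for $0\le j<K$, and zero elsewhere. Then $|(Ax)_t|^2\le N^2/(4K\operatorname{dist}(\nu t,t_0)^2)$. Summing gives $\|\Phi x\|^2=O(N^2/(MK\log N))$.

2) Here $N+1=2^d$, and $A$ is a permuted Walsh-Hadamard matrix with its constant row and column removed. Every subset of $\mathbb F_2^d$ of density at least $1/2$ contains a coset of a subspace of cardinality at least $d/3$ [12, Lemma 4]. So the unsampled rows contain a coset of a subspace $V$ with $d/3\le|V|\le d$.

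The Walsh transform of its indicator is a multiple of a sign vector on $2^d/|V|$ coordinates, and all sampled rows annihilate that vector. Deleting its coordinate at zero gives $x$ with $\|\Phi x\|^2=1$ and $\|x\|^2=2^d/|V|-1$. ∎

When $N$ is a Mersenne prime, the bipolar Legendre sequence and the $m$-sequence have the same periodic autocorrelation and the same coherence. Theorems 1 and 2 nevertheless separate them by a factor of order $\log N$.

### C. Consequences

*Corollary 1:* Fix $p\in(0,1)$, and keep $\lceil pN\rceil$ random outputs of the Legendre filter. Let $K=\lfloor cpN/\log^5(e/p)\rfloor$. For large prime $N$, the following holds with probability at least $1-1/N$. For every signal $x$ and all measurement noise of norm at most $\epsilon$, constrained $\ell_1$ minimization returns $\hat x$ with
$$\|\hat x-x\|\le C\Big(\epsilon+K^{-1/2}\min_{v\ K\text{-sparse}}\|x-v\|_1\Big).$$

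This follows from Theorem 1 and [2].

*Corollary 2 (Kashin splitting):* Split the rows of a pseudorandom matrix at random into sets of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. With probability at least $1-2/N$, every $v$ in the span of either set satisfies $\|v\|_1\ge c\sqrt N\|v\|$.

*Proof:* Both halves have the RIP with parameters $(K,1/2)$, where $K=\lfloor cN\rfloor$. The span of each half is the kernel of the other. Divide a kernel vector into groups $v_0,v_1,\dots$ of $K$ coordinates in decreasing order of magnitude. Then $\sum_{i\ge1}\|v_i\|\le\|v\|_1/\sqrt K$, and the RIP gives $\|v_0\|\le\sqrt3\sum_{i\ge1}\|v_i\|$. ∎

For general bounded orthonormal systems, a loss of $\sqrt{\log N}$ in this inequality is unavoidable [12].

### D. Connections With Existing Work

TABLE I. SPARSITY AT A FIXED SAMPLING RATE

| Operator | Guarantee | Order of $K$ |
|---|---|---|
| Gaussian [4] | RIP | $N$ |
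| Deterministic filter [1] | RIP | $N/\log^4N$ |
| Unitary with flat entries [7] | RIP | $N/(\log N\log\log N)$ |
| Bounded unitary [13] | Recovery on a random support | $N$ |
| Legendre filter (Theorem 1) | RIP | $N$ |

We know of no earlier explicit orthogonal matrix whose random row subsets have the RIP of linear order at every fixed rate. The guarantee of [13] is not uniform over supports. In [14], Legendre symbols modulo a much larger prime expand a random seed into all the matrix entries. In [15], optimal recovery is obtained by sampling from designs with at least order $N^2$ vectors.

Several ideas in the proof come from earlier work. Correcting one predictor across all amplitude levels, with a single potential, follows [7]. Random rounding is Maurey's empirical method. Locating a set from a small sample of it is the principle of the container method [16]. The usefulness of small off-diagonal entries was recognized in [17]. We also use a dyadic decomposition in the style of [18] and the $p$-norm perceptron [19].

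## IV. Entropy Analysis

The usual arguments pay about $\log(N/k)$ bits for each of $k$ large outputs, and this causes the loss of $\log N$. We show that, apart from outputs of small total energy, the cost per output can be made independent of $N$. Nothing in this section involves $\Omega$.

### A. Descriptions and Basic Estimates

Let $A$ be pseudorandom and $U=A/\sqrt N$, with rows $U_t$. Put
$$Q_w=U\operatorname{diag}(w)U^T,\qquad P=\exp((\log N)^{2/3}).$$
Fix a small absolute constant $\beta_0$. Call $\beta\le\beta_0$ *admissible* if $\log(1/\beta)\le2(\log N)^{1/4}$.

An object is *described with $d$ bits* if a fixed decoding rule produces it from a string of at most $d$ bits. The rule may use $U$, the stated parameters and objects already described. It need not be efficient. Strings are padded to their stated bounds so that they can be concatenated.

At most $\binom{2d+m}{m}$ integer vectors on $d$ coordinates have $\ell_1$ norm at most $m$. Hence, for $m\ge1$, such a vector on a known set $D$ costs
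$$O(m\log(2+|D|/m))\ \text{bits}. \tag{5}$$

A *$\rho$-rounding* $\hat y$ of $y$ moves each coordinate independently to one of the two nearest multiples of $\rho$, with $\mathbb E\hat y=y$. It does not enlarge the support, and
$$|\hat y_t-y_t|\le\rho,\qquad \operatorname{Var}\hat y_t\le\rho|y_t|,\qquad \mathbb E\|\hat y\|_1=\|y\|_1.$$
Moreover, $|\hat y_t-y_t|\le|y_t|$ with probability at least $1/2$.

*Lemma 2:* Let $\beta$ be admissible and $L=\log(1/\beta)$. Every submatrix of $U$ with at most $P^4$ rows and $\beta N$ columns has squared norm at most $C\beta L$.

*Proof:* Take an even $q\in[L,L+2]$ and a unit vector $y$ supported on those rows. Expand $\sum_j(U^Ty)_j^q$. Paired index tuples contribute at most $(4q)^{q/2}N^{1-q/2}$. By (3), the others contribute at most $N^{-1/3}P^{2q}N^{1-q/2}\le N^{1-q/2}$. By Hölder's inequality, $U^Ty$ has energy at most $Cq\beta^{1-2/q}=O(\beta L)$ on any $\beta N$ coordinates. ∎

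*Lemma 3:* Every $w\in\mathbb R^N$ determines a set $Z(w)$ of at most $64P^2$ rows such that
$$|Q_w(t,t')|\le\|w\|/(P\sqrt N)\qquad(t\notin Z(w),\ t'\ne t).$$

*Proof:* Suppose that $m$ unordered pairs violate the bound. The corresponding coordinatewise products $U_tU_{t'}$ have squared norms at most $16/N$. By (3), their mutual inner products have modulus at most $N^{-4/3}$. Pairing a signed sum of them with $w$ gives $m^2/P^2\le16m+m^2N^{-1/3}$. Hence $m\le32P^2$. Let $Z(w)$ consist of the rows in these pairs. ∎

*Lemma 4:* If $X$ is a sum of independent variables, each within $b$ of its mean, then $\Pr(X\ge\mathbb EX-b)\ge1/16$.

*Proof:* Let $Y=X-\mathbb EX$ have variance $\sigma^2$. If $\sigma\le b$, use Cantelli's inequality. Otherwise $\mathbb EY^4\le4\sigma^4$, so Hölder's inequality gives $\mathbb E|Y|\ge\sigma/2$. Then $\mathbb EY_+\ge\sigma/4$, and Cauchy-Schwarz gives $\Pr(Y>0)\ge1/16$. ∎

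### B. Descriptions at One Level

The first proposition locates the large outputs of a sparse signal.

*Proposition 1:* Let $\beta$ be admissible, $L=\log(1/\beta)$, $0<\lambda\le P^{-2}$ and $n=\lambda^{-2}$. Let $x$ be $\beta N$-sparse with $\|x\|\le1$, and put $f=Ux$. With $\beta^{10}n$ bits one can describe a set $D$ such that
$$|D|\le ne^{CL^2},\qquad\sum_{t\notin D,\ |f_t|\ge\lambda}f_t^2\le C\beta L.$$

The second approximates the large coordinates of a combination of rows.

*Proposition 2:* Let $0<\beta\le\beta_0$, $L=\log(1/\beta)$ and $1\le\rho\le1/\beta$. Put $\Lambda=L^2$ if $\beta$ is admissible, and $\Lambda=\log N$ otherwise. Let $y$ be an integer vector with $\|y\|^2=k$. With $O(k\Lambda/\rho)$ bits, and none if $k<\rho$, one can describe a vector $v$ such that, for some vector $\xi\ge0$,
$$|U^Ty-v|\le C\rho\sqrt{Lk/N}+\xi,\qquad\|\xi\|^2\le C\rho^2\beta Lk.$$

The third treats a known weighting of the columns.

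*Proposition 3:* Let $w\in[0,1]^N$ be known, and let $B$ be $Q_w$ with its diagonal set to zero. Let $k\ge P^3$ and $e^{-\sqrt{\log N}}\le\eta\le1/2$. For every integer vector $y$ with $\|y\|_1\le k$, one can describe, with $O(k\log(1/\eta))$ bits, a vector within $\eta$ of $By$ on all but $k$ coordinates.

The proofs are in Appendices A–C.

### C. Descriptions at All Levels

A *level* is a power of two in $[N^{-2},P^{-2}]$.

*Theorem 3:* Let $\alpha=K/N$ be smaller than a suitable absolute constant, and suppose that $L=\log(1/\alpha)\le(\log N)^{1/4}$. Let $x$ be a $K$-sparse unit vector and $f=Ux$. There are integers $d_\lambda$, indexed by the levels, with
$$\sum_\lambda\lambda^2d_\lambda\le C\alpha L^5, \tag{6}$$
such that $d_\lambda$ bits describe a vector $g_\lambda$ within $2\lambda$ of $f$ on all but $d_\lambda$ coordinates.

*Proof:* Let $\gamma$ be the largest power of two not exceeding $c/(\alpha L^3)$, where $c$ is small. We may assume $\gamma\ge2$. Put $I=\log_2\gamma\le2L$ and $\tau=K^{-1/2}$. Every level satisfies $\gamma\lambda\le1$.

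*1) Moves.* We maintain a vector $y$, its transform $u=U^Ty$, and a predictor $z$ defined in Step 3. Initially all three vanish. Process the levels in decreasing order. At level $\lambda$, while some $t$ has $y_t=0$ and $|f_t-(Uz)_t|>\lambda$, make the *move*
$$y_t\leftarrow\gamma\lambda\operatorname{sgn}(f_t-(Uz)_t)$$
and update $z$. There are at most $N$ moves.

Step 4 shows inductively that $\|y\|^2\le48\gamma$. Since a move adds at most $1$, we may assume $\|y\|^2\le64\gamma$ while analysing the next move.

*2) Tracking $u$.* Represent the moves by consecutive subintervals of $[0,64\gamma)$, of lengths $y_t^2$. These lengths are nonincreasing powers of two, so every move occupies a dyadic interval.

At any time, the maximal dyadic subintervals of $[0,\|y\|^2)$ have distinct lengths and are unions of moves. Call them the current *blocks*. A block has *generation* $h$ if its length is $64\gamma2^{-h}$. At most $2^h$ blocks of generation $h$ ever occur.

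Suppose that a block $b$ of generation $h$ first appears at level $\lambda_b$. Its part of $y$, divided by $\gamma\lambda_b$, is an integer vector of squared norm $k_b=64\gamma2^{-h}/(\gamma\lambda_b)^2$. Apply Proposition 2 with $\beta=\alpha2^{-h}$ and $\rho=2^{h/4}$. After rescaling, we obtain an approximation $v_b$ and an error vector $\xi_b$.

Let $\tilde u$ be the sum of $v_b$ over the current blocks. Let
$$\xi=\sum_h\Big(\sum_{b\text{ of generation }h}\xi_b^2\Big)^{1/2},$$
using all blocks seen so far. Summing the bounds of Proposition 2 over $h$ gives, at all times so far,
$$|u-\tilde u|\le\Delta+\xi,\qquad\Delta=C\sqrt{L\gamma/N}\le\frac\tau{10I},\qquad\|\xi\|\le C\sqrt{\gamma\alpha L}\le1. \tag{7}$$
The last two inequalities hold because $c$ is small. A single move changes each $u_j$ by at most $2/\sqrt N\le\Delta$.

*3) The predictor.* For $0\le i<I$, put $\tau_i=\tau(1-i/I)$. A column $j$ enters a set $S_i$ the first time that $|\tilde u_j|\ge\tau_i$, and it never leaves. Let $s_i(j)$ be the sign of $\tilde u_j$ at that time, and let $s_i=0$ off $S_i$. Define
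$$z_i=u_{S_i}-\tau_is_i,\qquad z=\sum_{i<I}2^{-i}z_i,\qquad w=\sum_{i<I}2^{-i}\mathbf 1_{S_i}.$$
Thus $0\le w\le2$. Both $w$ and $z-wu$ are determined by the history of $\tilde u$.

*4) The potential.* Put $z_I=u$ and
$$\Psi=\sum_{i=0}^I2^{-i}\|z_i\|^2,\qquad V=\frac12\sum_{i<I}2^{-i}\|z_i\|^2-\langle x,u\rangle.$$
The sets $S_i$ increase with $i$, and $|z_i-z_{i+1}|\ge\tau/I$ on $S_i$. Hence $|S_i|\le2I^2K(\|z_i\|^2+\|z_{i+1}\|^2)$, and
$$\|w\|_1\le6I^2K\Psi. \tag{8}$$

We claim that $\Psi\le48$ after every move and update. This implies $\|y\|^2\le48\gamma$ and $\|w\|_1\le N/(4\gamma)$. Assume the claim for all earlier moves.

With the sets $S_i$ held fixed, a move changes $V$ by
$$-y_t(f-Uz)_t+\tfrac12y_t^2Q_w(t,t)\le-\gamma\lambda^2+\frac{2\gamma^2\lambda^2\|w\|_1}N\le-\frac{y_t^2}{2\gamma}.$$
When $j$ enters $S_i$, apply (7) just before and just after the move. This gives $|u_j-\tau_is_i(j)|\le2\Delta+\xi_j$. The entry therefore raises $V$ by at most $2^{-i}(4\Delta^2+\xi_j^2)$. Adding all changes and using (7) and (8),
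$$\frac\Psi2-\langle x,u\rangle=V+\frac{\|y\|^2}{2\gamma}\le4\Delta^2\|w\|_1+2\le\frac\Psi4+2.$$

On the other hand, $|u-z_0|\le2\tau+\xi$ and $\tau\|x\|_1\le1$. So $\langle x,u\rangle\le\sqrt\Psi+3$. It follows that $\Psi/4\le\sqrt\Psi+5$, which gives $\Psi\le48$.

*5) The description.* Consider the end of level $\lambda$. Record the number of moves at each level so far, using $O(\log^2N)$ bits. Record also the descriptions of all blocks seen so far. These data determine $w$ and $z-wu$.

The integer vector $y/(\gamma\lambda)$ has a known $\ell_1$ norm $k_\lambda$. Apply Proposition 3 to it, with weight $w/2$, with $k=k_\lambda+P^3$ and with $\eta=1/(2\gamma)$.

If $y_t=0$, then $|f_t-(Uz)_t|\le\lambda$, and the diagonal of $Q_w$ contributes nothing to $(Q_wy)_t$. Since $Uz=Q_wy+U(z-wu)$, we obtain $g_\lambda$ with at most $2k$ exceptional coordinates.

It remains to add the costs. Geometric summation gives
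$$\sum_\lambda\lambda^2k_\lambda\le2\|y\|^2/\gamma^2=O(1/\gamma),$$
where $y$ is the final vector. So Proposition 3 and the exceptions contribute $O(L/\gamma+L/P)$ to (6). The move counts contribute $O(1/P)$.

For a block of generation $h$, we have $\Lambda=O(L^2+h^4)$. Indeed, if $\alpha2^{-h}$ is not admissible, then $h\ge(\log N)^{1/4}$. The blocks therefore contribute at most
$$C\sum_h\sum_{b\text{ of generation }h}\lambda_b^2k_b(L^2+h^4)2^{-h/4}=O(L^2/\gamma).$$
The total is $O(\alpha L^5)$. ∎

## V. Proof of Theorem 1

Let $p=M/N$, and let $\varepsilon\le1/8$ be a power of two comparable to $c\delta$. If the constant in (4) is large, then $\alpha$ is small enough for Theorem 3, and $\delta\ge N^{-1/4}$. As $A$ is real, it suffices to treat real signals.

For each level $\lambda$, put $\theta=\lambda/\varepsilon$ and
$$h_\lambda(s)=\min(s^2,4\theta^2)-\min(s^2,\theta^2).$$
This function is nondecreasing in $|s|$, is $4\theta$-Lipschitz, and takes values in $[0,3\theta^2]$. For a vector $g$ described at level $\lambda$, put $h^\pm=h_\lambda((|g|\pm2\lambda)_+)$.

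Bernstein's inequality holds for sampling without replacement [20]. There are fewer than $2^{d+1}$ strings of at most $d$ bits. So, with probability at least $1-1/N$,
$$\Big|\frac1p\sum_{t\in\Omega}h^\pm_t-\|h^\pm\|_1\Big|\le C\sqrt{\frac{\theta^2(d+\log N)\|h^\pm\|_1}p}+\frac{C\theta^2(d+\log N)}p \tag{9}$$
for all levels, all $d$ and all $g$ described with $d$ bits. Fix such an $\Omega$.

Let $x$ be any $K$-sparse unit vector. Take $g_\lambda,d_\lambda$ from Theorem 3, and let $h_\lambda^\pm$ be the corresponding vectors. By (4) and (6),
$$\sum_\lambda\theta^2(d_\lambda+\log N)\le C\varepsilon^{-2}\alpha L^5\le\varepsilon^2p. \tag{10}$$
Outside the $d_\lambda$ exceptional coordinates,
$$h_\lambda^-\le h_\lambda(f)\le h_\lambda^+,\qquad h_\lambda^+-h_\lambda^-\le16\varepsilon\theta^2\mathbf 1_{\{|f|\ge\theta/2\}}.$$
Geometric summation and (10) give $\sum_\lambda\|h_\lambda^\pm-h_\lambda(f)\|_1=O(\varepsilon)$. In particular, $\sum_\lambda\|h^\pm_\lambda\|_1=O(1)$.

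By Cauchy-Schwarz, the errors in (9) sum to $O(\varepsilon)$. The exceptional coordinates change the sampled sums by at most $3\sum\theta^2d_\lambda/p=O(\varepsilon^2)$. Therefore
$$\frac1p\sum_{t\in\Omega}\sum_\lambda h_\lambda(f_t)=\sum_t\sum_\lambda h_\lambda(f_t)+O(\varepsilon).$$

The sum over $\lambda$ telescopes. The remainder $f_t^2-\sum_\lambda h_\lambda(f_t)$ is nonnegative and at most
$$4N^{-4}\varepsilon^{-2}+f_t^2\mathbf 1_{\{|f_t|>P^{-2}\}}.$$
At most $P^4$ rows satisfy $|f_t|>P^{-2}$. By Lemma 2, the remainders sum to $O(\alpha L)=O(\varepsilon p)$. Thus
$$\|\Phi x\|^2=\frac1p\sum_{t\in\Omega}f_t^2=1+O(\varepsilon),$$
and a small enough $c$ completes the proof. ∎

## VI. Conclusions

A fixed bipolar filter with random subsampling achieves uniform recovery at linear sparsity, for every fixed sampling rate. Coherence and autocorrelation cannot certify this, but correlations of higher order can.

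The proof leaves a gap between $\log^5(eN/K)$ and the Gaussian factor $\log(eN/K)$, and its constants are not intended for numerical use. The theorem concerns sparsity in time. For sparsity in frequency, every filter with flat spectrum gives a subsampled Fourier matrix, so the first obstruction in Theorem 2 remains.

## Appendix A: Proof of Proposition 1

Here $K=\beta N$, $\tau=K^{-1/2}$, and $q\in[L,L+2]$ is even. Put $\lambda_t=\max(\lambda,|f_t|)$ and $\kappa=1/(310q\beta)$.

We shrink a described set $D$ in stages indexed by $\ell$. At the start of stage $\ell$ we have $|D|\le ne^\ell$. Begin with all rows and with the least number $\ell=2^i\beta^{-10}$, $i\ge0$, that is at least $\log N$. Halve $\ell$ after each stage, and stop after stage $\beta^{-10}$. Throughout, $\ell^{O(q)}=P^{o(1)}$.

We also keep a set $W$, consisting of the rows of $D$ not yet discarded. It is not described.

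*1) A convex program.* Let $J(z)=(q'K)^{-1}\sum_j|z_j/\tau|^{q'}$, and let $z$ attain
$$\mathcal F(W)=\min_z\ J(z)+\kappa\sum_{t\in W}\lambda_t\big(|f_t-(Uz)_t|-\lambda_t/20\big)_+.$$
By Hölder's inequality, $J(z)\le\mathcal F(W)\le J(x)\le1/q'$.

Optimality gives $u:=\nabla J(z)=U^Ty$, where $y$ is supported on $W$ and $|y_t|\le\kappa\lambda_t$. It also gives $y_t(f-Uz)_t\ge\lambda|y_t|/20$. By convexity, $\langle y,f-Uz\rangle\le J(x)-J(z)\le1$. Consequently
$$z=\tau(u/\tau)^{q-1},\qquad\sum_j(u_j/\tau)^q\le K,\qquad\|y\|_1\le20/\lambda. \tag{11}$$

Discard the set $E=\{t\in W:|f_t-(Uz)_t|>\lambda_t/10\}$. This lowers $\mathcal F$ by at least $(\kappa/20)\sum_E\lambda_t^2$. Further shrinking of $W$ cannot raise $\mathcal F$. Hence, over all stages together,
$$\sum_{t\text{ discarded}}\lambda_t^2\le20/\kappa=O(\beta L). \tag{12}$$

*2) Removing large columns.* All roundings in this stage are independent $\rho$-roundings of $y$, with $\rho=\lambda\ell^4\le1$. Write $\hat u_i=U^T\hat y_i$. Each coordinate of $(\hat u_i-u)/\tau$ has variance at most $80\ell^4$ and summands bounded by $2$. By Bernstein's inequality, its $L^{4q}$ norm is at most $\ell^3$.

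Put $H=\ell^{12}$, $r=2q$ and $\zeta=\mathbf 1_{\{|\hat u_0|\le H\tau\}}$. Then
$$\mathbb E\sum_j\zeta_j(u_j/\tau)^{2q}\le N(2H)^{2q},\qquad\mathbb E\sum_j(1-\zeta_j)|z_j/\tau|^{r'}\le3KH^{-1/2}. \tag{13}$$
The first bound follows from the triangle inequality. For the second, note that $(q-1)r'\le q-\frac12$. By (11), the columns with $|u_j|\ge H\tau/2$ contribute at most $K(H/2)^{-1/2}$. Any other column has $\zeta_j=0$ with probability at most $H^{-2q}$. Those columns contribute at most $NH^{-q}\le KH^{-1/2}$.

Fix $\hat y_0$ so that both sums in (13), and also $\|\hat y_0\|_1$, are at most four times their means.

We next describe a vector $g$ within $\lambda/10$ of $Uz^*$ on $D$, where $z^*=(1-\zeta)z$. The rows of $U$ have $\ell_r$ norm at most $R=2N^{1/r-1/2}$, and (13) gives $R^2\|z^*\|_{r'}^2=O(H^{-1/2})$. The function $\psi(v)=\frac12\|v\|_r^2$ obeys the standard smoothness inequality
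$$\psi(v+v')\le\psi(v)+\langle\nabla\psi(v),v'\rangle+\tfrac{r-1}2\|v'\|_r^2.$$

Start with $v=0$. While some $t\in D$ has $|\langle U_t,z^*-\nabla\psi(v)\rangle|>\lambda/10$, add $\pm\lambda U_t/(10rR^2)$ to $v$, with the sign of this inner product. Each step lowers $\psi(v)-\langle z^*,v\rangle$ by at least $\lambda^2/(200rR^2)$. That quantity is at least $-\frac12\|z^*\|_{r'}^2$, so there are $O(qn\ell^{-6})$ steps. By (5), $g=U\nabla\psi(v)$ costs $O(n/\ell^2)$ bits.

*3) A random estimator.* For $1\le i\le q-1$, put
$$w_i=\tau^{2-q}\zeta\,\hat u_1\cdots\hat u_{i-1}u^{q-1-i},\qquad G_i=Q_{w_i}\hat y_i,$$
and let $G_0=U(\zeta z)$. Then $G_{i-1}=Q_{w_i}y$.

Consider $\zeta$ times a product of at most $q$ factors, each equal to $u/\tau$ or to a different $\hat u_i/\tau$ with $i\ge1$. By independence and (13), its expected squared norm is at most
$$\sum_j\zeta_j\big((u_j/\tau)^2+\ell^6\big)^q\le N\Gamma,\qquad\Gamma=\ell^{O(q)}. \tag{14}$$
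In particular, $\mathbb E\|w_i\|^2\le N\Gamma$ and $\mathbb E\|G_i\|^2\le\Gamma/\beta$.

Fix $t\in W\setminus E$ with $|f_t|\ge\lambda$. By symmetry, take $f_t>0$. From (11), $0\le Q_{w_1}(t,t)\le4\beta^{1-2/q}\le30\beta$.

The sequence $Q_{w_i}(t,t)$ is a martingale. Its increments have the form $\tau^{-1}\langle\hat y_i-y,U(U_t^2w')\rangle$, with $w'$ a product covered by (14). Their variances are at most $16\rho^2\Gamma$. So, except with probability $P^{-1+o(1)}$, every $i$ satisfies
$$|Q_{w_i}(t,t)|\le31\beta,\qquad\|w_i\|^2\le NP. \tag{15}$$

Condition on the first $i-1$ roundings. Suppose that (15) holds for this $i$ and that $t\notin Z(w_i)$. We split $G_i(t)-G_{i-1}(t)$ into its diagonal term and the rest.

- With probability at least $1/2$, the diagonal term has modulus at most $31\beta|y_t|\le\lambda_t/(10q)$.
- By Lemma 3, each other term has modulus at most $\rho P^{-1/2}\le\lambda/(10q)$. Lemma 4 applies to their sum.

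The two parts are independent. Hence $G_i(t)\ge G_{i-1}(t)-\lambda_t/(5q)$ with conditional probability at least $1/32$.

Also $G_0(t)+g_t\ge f_t-\lambda_t/5$. So, with probability at least $32^{-q}-P^{-1+o(1)}\ge\ell^{-1/2}$, the row $t$ belongs to
$$\{t':|G_{q-1}(t')+g_{t'}|\ge\lambda/2\}\ \cup\ \bigcup_iZ(w_i). \tag{16}$$

*4) The next set.* Repeat Step 3 independently $\lceil\ell\rceil$ times. Let $D'$ be the intersection of $D$ with the union of the sets (16), and let $W'=(W\setminus E)\cap D'$.

The rows of $W\setminus E$ with $|f_t|\ge\lambda$ that $D'$ misses have expected energy at most $e^{-\sqrt\ell}$. Choose an outcome in which three quantities are at most four times their means: this energy, the total $\ell_1$ norm of the roundings, and the total of $\|G_{q-1}-G_0\|^2$.

Divided by $\rho$, all the roundings form one integer vector on $O(q\ell)$ copies of $D$, with $\ell_1$ norm $O(qn\ell^{-3})$. By (5), it costs $O(qn/\ell^2)$ bits. List the sets $Z(w_i)$ explicitly, using $P^{2+o(1)}\le n/\ell^2$ bits. This describes $D'$.

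Every row of $D'$ is of one of four kinds: it was discarded, it is listed, it has $|f_t|\ge\lambda/5$, or it has $|G_{q-1}(t)-G_0(t)|\ge\lambda/10$ in some repetition. Thus $|D'|\le n\ell^{O(q)}\le ne^{\ell/2}$, as the next stage requires.

After the last stage, $|D|\le ne^{CL^2}$. The costs sum to $O(qn\beta^{20})\le n\beta^{10}$. By (12), the energy lost is $O(\beta L)+\sum_\ell4e^{-\sqrt\ell}=O(\beta L)$. ∎

## Appendix B: Proof of Proposition 2

Since $y$ is integral, $\|y\|_1\le k$. If $k<\rho$, take $v=0$, because $|U^Ty|\le2k/\sqrt N$. Now assume $k\ge\rho$.

We first describe a set $D$ such that the remainder $y^\circ=y-y_D$ satisfies the required error bound with $v=0$. If $\beta$ is not admissible, let $D$ contain all rows.

Otherwise put $\varphi=C\sqrt{\beta L}$, where $C\ge1$ dominates the constants in Lemma 2 and Proposition 1. We have $\varphi\le1$ because $\beta_0$ is small. Start with $D=\emptyset$.

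Suppose that a $\beta N$-sparse unit vector $x$ satisfies $\langle Ux,y^\circ\rangle>3\varphi\sqrt k$. By Lemma 2, this forces $k>P^4$. Apply Proposition 1 to $x$ with $\lambda=\varphi/\sqrt k$, obtaining a set $D_x$.

The rows with $|(Ux)_t|<\lambda$ contribute at most $\varphi\sqrt k$ to the inner product. So do the remaining rows outside $D_x$. Hence $\|y^\circ_{D_x}\|\ge\varphi\sqrt k$. Add $D_x$ to $D$ and repeat.

There are at most $\varphi^{-2}\le1/\beta$ rounds. They cost $O(\beta^8k)=O(k/\rho)$ bits and leave $|D|\le ke^{CL^2}$. At the end, the largest $\lfloor\beta N\rfloor$ coordinates of $U^Ty^\circ$ have norm at most $3\varphi\sqrt k$. All other coordinates are then $O(\sqrt{Lk/N})$, as required.

Finally, let $v=U^T\hat y$, where $\hat y$ is a $\rho$-rounding of $y_D$. Put $\sigma^2=\rho^2k/N$. Since $y$ has at most $k$ nonzero entries, Hoeffding's inequality bounds the tails of each coordinate of $v-U^Ty_D$ by $2e^{-s^2/(2\sigma^2)}$. Therefore
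$$\mathbb E\big\|(|v-U^Ty_D|-\sigma\sqrt{2L})_+\big\|^2\le4\beta\rho^2k.$$
Choose an outcome in which this squared norm and $\|\hat y\|_1$ are at most four times their means. By (5), $\hat y/\rho$ costs $O(k\Lambda/\rho)$ bits. ∎

## Appendix C: Proof of Proposition 3

Both $Q_w$ and its diagonal lie between $0$ and the identity in the semidefinite order, so $\|B\|\le1$. List the entries of $y$ on $Z(w)$, using $O(P^2\log k)=O(k)$ bits. Their contribution to $By$ is then known. Declare the rows in $Z(w)$ exceptional. On the other rows, the entries of $B$ have modulus at most $1/P$.

We again work in stages. At the start of stage $\ell$, we have a described set $D$, disjoint from $Z(w)$, with $|D|\le ke^\ell$. The remaining task is to approximate $By$ on $D$, for an integer vector $y$ supported on $D$ with $\|y\|_1\le k$.

Let $\ell_*=C/\eta$. Begin with the least $\ell=2^i\ell_*$, $i\ge0$, that is at least $\log N$. Halve $\ell$ after each stage, and stop after stage $\ell_*$. Throughout, $\ell=P^{o(1)}$.

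*Claim:* Let $v,v'$ be supported on $D$, with $\ell_1$ norms at most $k$ and entries of modulus at most $\ell^3$. Suppose that $|\langle v',Bv\rangle|\ge k/\ell^2$. Then $O(k\ell^{-16})$ bits describe a set $F\subset D$ with
$$|F|=O(k\ell^{21}),\qquad\|v'_F\|_1\ge ck\ell^{-10}.$$

To prove this, let $T=\{t\in D:|(Bv)_t|\ge1/(2\ell^2)\}$. The rows in $T$ contribute at least $k/(2\ell^2)$ to the inner product. Since $\|Bv\|^2\le\ell^3k$, Cauchy-Schwarz gives $\|v'_T\|^2\ge k/(4\ell^7)$. Hence $\|v'_T\|_1\ge k/(4\ell^{10})$.

Take an $\ell^{17}$-rounding $\hat v$ and put $F=\{t\in D:|(B\hat v)_t|\ge1/(4\ell^2)\}$. By Lemma 4 with $b=\ell^{17}/P$, each $t\in T$ lies in $F$ with probability at least $1/16$. So $\|v'_F\|_1\ge\|v'_T\|_1/32$ with probability at least $1/32$. By Markov's inequality, some such outcome also has $\|\hat v\|_1=O(k)$ and $\|\hat v\|^2=O(k\ell^{17})$. The size bound follows, and (5) gives the cost. This proves the claim.

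A stage has three steps.

1. Describe exactly the part $y^{(0)}$ of $y$ with entries of modulus above $\ell^3$. There are at most $k/\ell^3$ such entries. By the count preceding (5), their positions and values cost $O(k/\ell^2)$ bits. Set $y^{(1)}=y-y^{(0)}$, $y'=0$ and $D'=\emptyset$.

2. While more than $k/\ell$ rows of $D$ have $|(By^{(1)})_t|>1/\ell$, let $v$ carry the signs of these values on $\lceil k/\ell\rceil$ such rows. Apply the claim with $v'=y^{(1)}$. Add $F$ to $D'$, and transfer $y^{(1)}_F$ from $y^{(1)}$ to $y'$. This ends after $O(\ell^{10})$ rounds.

3. While more than $k/\ell$ rows of $D\setminus D'$ have $|(By')_t|>1/\ell$, let $v'$ carry the signs on $\lceil k/\ell\rceil$ such rows. Apply the claim with $v=y'$, and add $F$ to $D'$. At most $\ell^5k$ rows have $|(By')_t|>1/\ell$, so this ends after $O(\ell^{15})$ rounds.

The stage costs $O(k/\ell)$ bits, and $|D'|\le k\ell^{37}\le ke^{\ell/2}$. The vector $y'$ is supported on $D'$. On all but $2k/\ell$ rows of $D$,
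$$|By-By^{(0)}-(By')_{D'}|\le2/\ell.$$
Continue with $D'$ and $y'$.

After the last stage, describe the remaining vector exactly. Its support lies in a known set of size at most $k\ell_*^{37}$, so this costs $O(k\log(1/\eta))$ bits. The errors add to at most $4/\ell_*\le\eta$. The number of exceptional rows is at most $4k/\ell_*+64P^2\le k$. ∎
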